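# Convergence Rates for Gradient Descent on the Edge of Stability at Flat Minima of Arbitrary Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a flattest minimum of an overparametrised least squares objective, gradient descent (GD) with a large step size has a subcritical, a critical and a supercritical regime. The known convergence theorems for these regimes require the top Hessian eigenvalue to be simple. We show that simplicity fails on open sets of regression data, and we treat all three regimes at arbitrary multiplicity. Our main tool is an energy that combines the distance to the flat minima with the size of the oscillation. Under a convexity condition and a damping condition, almost every nearby orbit (a) converges linearly to a suboptimally flat minimum below the stability threshold, (b) converges to a flattest minimum at the threshold, and (c) settles at distance $\Theta(\sqrt\alpha)$ from the flattest minima when the threshold is exceeded by $\alpha$. A determinant condition gives the critical rate $t^{-1/2}$ up to a logarithm. Without it, every exponent in $(0,1/2)$ occurs. Above the threshold, we prove linear convergence to a period-two orbit in a class of problems containing the original codimension 1 setting, and we exhibit open sets of data for which no such orbit exists nearby.

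## 1 Introduction

Consider the gradient descent map
$$G(\theta)=\theta-\eta\nabla\ell(\theta),\qquad \ell(\theta)=\tfrac12|f(\theta)-\tau|^2,\qquad f:\mathbb R^p\to\mathbb R^q,\quad p>q.$$
A minimiser is linearly unstable when its *sharpness* $\lambda$, the largest eigenvalue of $\nabla^2\ell$, exceeds $2/\eta$. Neural networks are nevertheless often trained at this threshold, the *edge of stability* [3], where oscillations push the iterates toward flatter regions.

MacDonald, Min, Palma, Tarmoun, Xu and Vidal [1] quantified this effect for $q=1$, near a point of least sharpness $\lambda_*$ on the solution manifold $M$. Put
$$\alpha:=\eta\lambda_*-2.$$
They obtained linear convergence for $\alpha<0$, convergence at rate $t^{-1/2}$ for $\alpha=0$, and linear convergence to a period-two orbit for small $\alpha>0$. MacDonald and Vidal [2] extended these theorems to all $q$ and to manifolds of flat minima. In both papers exactly one eigenvalue reaches the threshold, and the proofs rest on the fact that GD then descends the sharpness along $M$.

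Once $q>1$, this is a real restriction, because minimising a largest eigenvalue tends to make it coalesce with others [10]. For every $k\ge2$ we give an open set of data on which the flattest interpolant of a diagonal linear network has a top eigenvalue of multiplicity $k$. At such a point the sharpness is not differentiable, and an oscillation that lowers one eigenvalue can raise another.

We therefore replace the sharpness by an energy. Let $x$ be the projection of $\theta$ to $M$, let $d(x)$ be its distance to the flat minima, and let $y$ be the component of $\theta-x$ in the top $k$ eigendirections. We construct $W\approx d(x)^2+\frac12|y|^2$ which, up to a rapidly contracting variable, satisfies
$$(\alpha-CW)|y|^2\ \le\ W\circ G-W\ \le\ (\alpha-cW)|y|^2 .$$

> However many eigenvalues reach the threshold, GD exchanges distance from the flat minima with oscillation amplitude. Their combined energy changes slowly, at a rate proportional to the loss.

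**Paper contributions.** For any codimension and any multiplicity, we:

1. Derive a normal form and an energy law near a compact manifold of flat minima (Theorem 4.1). No analyticity, invariant normal line or isotropy is assumed.
2. Prove theorems for all three regimes, on a neighbourhood independent of the step size (Theorems 5.1, 5.2 and 5.4). In the setting of [1] they recover its three rates for almost every initialisation.
3. Show that the critical exponent $1/2$ is not universal. In an explicit family it starts to vary continuously exactly where our determinant condition fails (Theorem 5.3).
4. Show that period doubling is not universal. On open sets of data, every nearby non-constant periodic orbit has period $\Omega(\alpha^{-1/2})$ (Theorem 5.4 and Proposition A.1).

## 2 Related work

**One eigenvalue at the threshold.** The closest results are [1, 2], from which we take the tubular coordinates and the division into three regimes. Gan [4] proves convergence at the threshold near a minimum where the sharpness has nonzero gradient, also for a simple top eigenvalue. Period-two orbits of GD are studied in [8, 9]. When $k=1$, our damping condition is the usual sign condition for a flip bifurcation [11], which also appears in [1, 2, 4].

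**Several eigenvalues at the threshold.** The self-stabilisation mechanism, and a conserved energy for its one-eigenvalue model, are due to Damian, Nichani and Lee [5]. Central flows [6] model time-averaged trajectories with several unstable eigenvalues. Berthier [7] formally derives the self-stabilisation system for several eigenvalues, and the slow drift of the energy for one. These works motivate our use of an energy. They concern motion driven along a valley, and do not give convergence theorems at a flattest minimum. To our knowledge, no such theorem was available in this setting at a repeated eigenvalue. Our exclusion of unstable limits is a variant of the saddle-avoidance argument of [12].

## 3 Theoretical setting

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, $D^j\ell$ for the $j$th derivative, and $\nabla^j\ell$ for that derivative with one slot dualised. Iterates are $\theta_t=G^t(\theta_0)$, and a prime denotes the value after one step. The positive constants $c,C$ may change between lines, but do not depend on $\eta$ or $\theta_0$. The notation $a\asymp b$ means $cb\le a\le Cb$. Constants implicit in asymptotics as $t\to\infty$ may depend on the orbit. "Almost every" refers to Lebesgue measure, with $\eta$ fixed.

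### 3.2 Problem setting

Let $f$ be $C^\infty$ and $M=f^{-1}\{\tau\}$. For $x\in M$ put $H(x)=\nabla^2\ell(x)=Df(x)^\top Df(x)$.

**Assumption 3.1 (Flat minima).** There is a compact boundaryless submanifold $F\subset M$, possibly a point, with $\dim F<p-q$, along which $Df$ is surjective. On $F$ the top eigenvalue of $H$ equals a constant $\lambda_*$ and has multiplicity $k$. On $M$ near $F$ one has $\lambda\ge\lambda_*$.

We work near $F$, where $M$ is a manifold, and write $d=d(x)$ for the distance in $M$ from $x$ to $F$. There is a smooth orthogonal splitting
$$\mathbb R^p=T_xM\oplus E_x\oplus S_x,$$
where $E_x$ is spanned by the top $k$ eigenvectors of $H(x)$. The projections are $\Pi_T,\Pi_E,\Pi_S$. Define
$$A(x):=H(x)|_{E_x}-\lambda_*I,\qquad g_x(v):=\tfrac12\nabla^3\ell(x)[v,v],$$
and let $g^\parallel,g^E,g^S$ be the three components of $g$.

The matrix $A$ vanishes on $F$. At a point of $F$, the derivative of $\langle y,Ay\rangle$ in a direction $v\in T_xM$ is $2\langle g^\parallel_x(y),v\rangle$. In particular,
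$$g_x^\parallel(y)\perp T_xF\qquad(x\in F,\ y\in E_x).\tag{1}$$

The next assumption is the matrix version of the strong convexity of the sharpness used in [1].

**Assumption 3.2 (Strong matrix convexity).** There are $\mu>0$ and a smooth function $\rho=d^2+O(d^3)$ on $M$ such that, with $\xi=\frac12\nabla_M\rho$,
$$R_x(y):=D^3\ell(x)[\xi,y,y]-\langle y,A(x)y\rangle\ \ge\ \mu\,d^2|y|^2$$
for all $x$ near $F$ and $y\in E_x$.

For $\rho=d^2$, this says that $A$ has positive definite second covariant derivative along geodesics normal to $F$. For any such $\rho$, the first-order terms in $R$ cancel. Thus $R_x(y)=O(d^2|y|^2)$ whether or not the assumption holds.

Let $H^+$ denote the pseudoinverse, and define two quartic forms on $E_x$:
$$Q_x(y):=\tfrac12\langle g_x(y),H^+g_x(y)\rangle-\tfrac1{24}D^4\ell(x)[y^{\otimes4}],\qquad P_x(y):=4Q_x(y)-\frac3{\lambda_*}|g_x^\parallel(y)|^2.$$

**Assumption 3.3 (Nonlinear damping).** $P_x(y)>0$ for all $x\in F$ and $0\ne y\in E_x$.

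The finer conclusions depend on how the top eigenvalue splits away from $F$.

**Definition 3.4.** The problem is

- *unsplit* if $g_x^\parallel(y)=0$ for all $x\in F$ and $y\in E_x$;
- *fully split* if $g_x^\parallel(y)\neq0$ for all $x\in F$ and $0\ne y\in E_x$;
- *expansive* if $\log\det\big(I+2A(x)/\lambda_*\big)\ge c\,d^2$ near $F$.

In the unsplit case $A=O(d^2)$, and Euler's identity gives $R_x(y)=\langle y,Ay\rangle+O(d^3|y|^2)$. Assumption 3.2 is then equivalent to $A\succeq c\,d^2I$, and so it implies expansiveness.

Every problem with $k=1$ is unsplit, since $A=\lambda-\lambda_*$ is minimal on $F$. For $q=1$ and $\alpha=0$, the genericity coefficient of [1] at the flat minimum is $4\eta Q(n)$, where $n$ is the unit normal. The assumptions of [1] therefore imply ours. Appendix A verifies two further classes of examples.

**Diagonal linear networks.** Let $f(\theta)=X\theta^{\odot L}$, the diagonal network of depth $L\ge3$ with tied layers. For every $k\ge2$ and suitable $p$, there is a nonempty open set of data $(X,\tau)$ on which all three assumptions hold with multiplicity $k$ and the problem is fully split.

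**Complex scalar factorisation.** For $f(z)=z_1\cdots z_L$ on $\mathbb C^L$ with $L\ge3$, all three assumptions hold with $k=2$ and $F$ a torus. This problem is unsplit.

## 4 A normal form and an energy law about the flat minima

**Theorem 4.1.** Suppose Assumption 3.1 holds, except possibly for the inequality $\lambda\ge\lambda_*$, and let $\rho=d^2+O(d^3)$ be smooth. For $\alpha$ near zero there are coordinates $x\in M$, $y\in E_x$, $u\in S_x$ near $F$, depending smoothly on $(\eta,\theta)$, in which
$$\begin{aligned}
x'&=x-\eta g^\parallel_x(y)+O(|y|^3+|y||u|+|u|^2),\\
y'&=-\big((1+\alpha)I+\eta A(x)\big)y+O(|y|^2+|u|^2),\\
u'&=(I-\eta H(x))u+O(|y|^3+|y||u|+|u|^2).
\end{aligned}\tag{2}$$
There is also a smooth function $W=\rho(x)+\langle y,(\eta H)^{+}y\rangle+O(|y|^3)$ such that
$$\begin{aligned}W'-W={}&\alpha|y|^2-\eta R_x(y)-\eta P_x(y)\\&+O\big((d+|y|+|\alpha|)|y|^4+(d+|y|)|y||u|+|u|^2\big).\end{aligned}\tag{3}$$

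*Outline of proof.* In tubular coordinates, we subtract from the $S$-component its quadratic response to $y$; what remains is $u$. The weight $(\eta H)^+$ makes the terms of order $d|y|^2$ cancel in $W'-W$. A cubic correction removes the terms of order $|y|^3$. The quartic term is identified by following two steps from a point above $F$. Appendix B gives the details.

The negative term in $P$ has no counterpart at a flat minimum with a simple eigenvalue. It shows that first-order splitting works against the damping supplied by $Q$.

Put $r=\operatorname{dist}(\theta,F)$. Near $F$ we have
$$W\asymp d^2+|y|^2,\qquad r^2\asymp W+|u|^2,\qquad \ell\asymp|y|^2+|u|^2.$$

**Proposition 4.2.** Under Assumptions 3.1–3.3 there are $K,c_0,C_0>0$ and $\sigma\in(0,1)$ such that, near $F$ and for small $|\alpha|$, the functions $V=W+K|u|^2$ and $V^-=W-K|u|^2$ satisfy
$$|u'|\le\sigma^2|u|+C|y|^3,\tag{4}$$
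$$V'\le V+(\alpha-c_0V)|y|^2-|u|^2,\tag{5}$$
$$(V^-)'\ge V^-+(\alpha-C_0V^-)|y|^2.\tag{6}$$
Inequalities (4) and (6) need only the hypotheses of Theorem 4.1.

By (5) and induction, $V_t\le\max\{V_0,\alpha/c_0\}$. Orbits therefore stay in any prescribed neighbourhood of $F$, provided $r_0$ and $|\alpha|$ are small enough.

## 5 Convergence theorems

Suppose Assumptions 3.1–3.3 hold. There are a neighbourhood $N$ of $F$ and $\alpha_0>0$ for which the following statements hold whenever $|\alpha|\le\alpha_0$. They are proved in Appendix D.

### 5.1 Subcritical regime

Below the threshold, the energy bounds the total loss incurred along the orbit, including all of its unstable episodes.

**Theorem 5.1.** Let $\alpha<0$. Every orbit starting in $N$ converges to some $\theta_\infty\in M$, and
$$\sum_{t\ge0}\ell(\theta_t)\le C\log\big(1+r_0^2/|\alpha|\big).$$
For almost every $\theta_0\in N$, one has $|\theta_t-\theta_\infty|=O(\beta^t)$ for some $\beta<1$ depending on the orbit, and
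$$\lambda_*<\lambda(\theta_\infty)\le2/\eta,\qquad 0<d(\theta_\infty)\le C|\alpha|^{1/2}.$$

### 5.2 Critical regime

At the threshold, GD finds a flattest minimum even when the sharpness is not differentiable there.

**Theorem 5.2.** Let $\alpha=0$. For almost every $\theta_0\in N$, the orbit converges to some $\theta_\infty\in F$, and $e_t=|\theta_t-\theta_\infty|$ satisfies the following.

1. One has $e_t\ge ct^{-1/2}$ for large $t$, and $\sum_{s<t}\ell(\theta_s)=\Theta(\log(1/e_t))$. In particular, the average loss is $O(t^{-1}\log t)$.
2. If the problem is expansive, then $\sum_{s<t}e_s^2=\Theta(\log t)$ and $e_t=O\big(t^{-1/2}\sqrt{\log t}\big)$.
3. If the problem is unsplit, then $e_t=\Theta(t^{-1/2})$ and $\ell(\theta_t)=\Theta(t^{-1})$.

Part 2 does need an extra hypothesis. For $\kappa>0$, put $\nu=\frac38+\frac\kappa2$ and consider, near the origin of $\mathbb R^3$,
$$f_\pm(x,y_+,y_-)=y_\pm\sqrt{2\pm x+\kappa x^2-\tfrac\nu2y_\pm^2},\qquad \tau=(0,0).\tag{7}$$

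**Theorem 5.3.** Problem (7) satisfies Assumptions 3.1–3.3 with $F=\{0\}$, $k=2$ and $\lambda_*=2$. It is expansive exactly when $\kappa>1/2$. At the critical step size $\eta=1$:

1. If $\kappa>1/2$, then $|\theta_t|=t^{-1/2+o(1)}$ for almost every small $\theta_0$.
2. If $\kappa<1/2$, then for almost every small $\theta_0$ in the cone $|y_+y_-|<|\theta|^2/10$,
$$|\theta_t|=t^{-\frac{2\kappa}{1+2\kappa}+o(1)}.$$

Thus every exponent in $(0,1/2]$ occurs on a set of positive measure, and no single power law covers all problems satisfying our assumptions. Informally, in the slow case the two modes oscillate in alternating bursts, separated by ever longer quiet intervals.

### 5.3 Supercritical regime

Above the threshold, the distance to $F$ always settles at order $\sqrt\alpha$. The motion at that distance depends on the splitting.

**Theorem 5.4.** Let $\alpha>0$.

1. For almost every $\theta_0\in N$, one has $c\sqrt\alpha\le r_t\le C\sqrt\alpha$ for all large $t$.
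2. If the problem is expansive, then for almost every $\theta_0\in N$ and all large $t$,
$$c\alpha\le\frac1t\sum_{s<t}\ell(\theta_s)\le C\alpha.$$
3. Suppose the problem is unsplit, $F$ is a point, and $Q$ restricted to the unit sphere of $E$ has only nondegenerate critical points. The last condition is automatic for $k=1$. Then almost every orbit starting in $N$ converges at rate $O((1-c\alpha)^t)$ to a period-two orbit of amplitude $\asymp\sqrt\alpha$.
4. If the problem is fully split, every periodic orbit through $N\setminus M$ has period at least $c\alpha^{-1/2}$.

## 6 Limitations, discussion and conclusion

The three regimes of [1, 2] persist at a repeated top eigenvalue, while the exponent $1/2$ and the period-two orbit need not. Several questions remain.

**Rates in the split case.** Without expansiveness, we prove critical convergence and a rate for the average loss, but no upper rate for the last iterate. Theorem 5.3 shows that any power law must depend on the problem. We also do not identify the supercritical attractor in the fully split case.

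**The assumptions.** We do not claim that Assumptions 3.2 and 3.3 are necessary. Strict matrix convexity excludes, for instance, two independent copies of one scalar factorisation problem. Our results are also local.

**Comparison at multiplicity one.** For $k=1$, the papers [1, 2] bound the subcritical transient and describe the exceptional initialisations explicitly, which we do not. The paper [2] also allows noncompact $F$, and obtains period-two convergence along $F$ under an invariance hypothesis. Theorem 5.4(3) requires $F$ to be a point.

## A Case studies

**Proposition A.1.** Let $L\ge3$, $k\ge2$ and $p=mk\ge\binom{k+2}3$. There is a nonempty open set of $(X,\tau)\in\mathbb R^{k\times p}\times\mathbb R^k$ for which $f(\theta)=X\theta^{\odot L}$ has a unique flattest interpolant $\theta_*$ in the positive orthant, Assumptions 3.1–3.3 hold with $F=\{\theta_*\}$ and multiplicity $k$, and the problem is fully split.

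*Proof.* Put $v=\theta^{\odot L}$ and $J=Df$, and let $a_i$ be the columns of $X$. The nonzero eigenvalues of $H$ are those of
$$\mathcal K(v)=JJ^\top=\sum_i\psi(v_i)a_ia_i^\top,\qquad\psi(s)=L^2s^{2-2/L}.$$
Since $L\ge3$, we have $\psi''>0$.

*One data set.* Let $U_0\in\mathbb R^{p\times k}$ have as rows the standard basis vectors multiplied by $m^{-1/2}$, each repeated $m$ times. Choose $U$ close to $U_0$, with orthonormal columns and rows $U_i$, such that any $k$ rows are independent and no nonzero cubic form vanishes on all rows. Such a $U$ exists: both properties of the rows are generic, and they survive the normalisation $U\mapsto U(U^\top U)^{-1/2}$.

Set $\omega_i=\langle U_i,\mathbf 1\rangle/|U_i|^2>0$ and $\theta_{*i}=(L-1)/\omega_i$. Choose $X$ so that $J(\theta_*)=U^\top$, and put $\tau=f(\theta_*)$. At $\theta_*$ we then have $\mathcal K=I$ and $\partial_{\theta_i}\mathcal K=2\omega_iU_iU_i^\top$. For symmetric $Z$,
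$$(\omega_iU_i^\top ZU_i)_i\in\operatorname{range}U\iff Z\in\mathbb RI.\tag{8}$$
Indeed, $Z=I$ gives the vector $U\mathbf1$. Conversely, if the vector is $U\gamma$, then the cubic form $\langle z,\mathbf1\rangle z^\top Zz-|z|^2\langle z,\gamma\rangle$ vanishes on all rows, hence identically. Restricting it to $\mathbf1^\perp$ gives $\gamma\in\mathbb R\mathbf1$, and then $Z\in\mathbb RI$.

*Flatness for nearby data.* Consider the square system in $(v,\lambda,Z,\gamma)$
$$\mathcal K(v)=\lambda I,\qquad Xv=\tau,\qquad\nabla_v\operatorname{tr}(Z\mathcal K(v))=X^\top\gamma,\qquad\operatorname{tr}Z=1.$$
By (8), it has a solution at the data above with $Z=I/k$.

Let $(\dot v,\dot\lambda,\dot Z,\dot\gamma)$ lie in the kernel of its linearisation. Pairing the third equation with $\dot v$, and using the other three, gives $\dot v^\top\nabla_v^2\operatorname{tr}(Z\mathcal K)\,\dot v=0$. Hence $\dot v=0$ and $\dot\lambda=0$. Then (8) gives $\dot Z=0$, and so $\dot\gamma=0$.

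By the implicit function theorem, all nearby data admit a solution $(v_*,\lambda_*,Z,\gamma)$ with $Z\succ0$. For any other positive interpolant $v$, strict convexity gives
$$\lambda(v)\ge\operatorname{tr}(Z\mathcal K(v))>\operatorname{tr}(Z\mathcal K(v_*))=\lambda_*.$$
This proves uniqueness and Assumption 3.1.

*Convexity.* Put $\xi_i=(\theta_i^L-\theta_{*i}^L)/(L\theta_i^{L-1})$ and $\rho=2\sum_i\int_{\theta_{*i}}^{\theta_i}\xi_i$. This choice comes from the mirror-descent structure of diagonal networks [13]. On $M$ we have $J\xi=X(v-v_*)=0$. Thus $\xi=\frac12\nabla_M\rho$, and $\rho=d^2+O(d^3)$.

Let a dot now denote differentiation along $\xi$, so that $2\dot JJ^\top=\dot{\mathcal K}$. For $y=J^\top z$ we obtain $R_x(y)=z^\top\mathcal K(\dot{\mathcal K}-\mathcal K+\lambda_*I)z$, where
$$\dot{\mathcal K}-\mathcal K+\lambda_*I=\sum_i\big[\psi(v_{*i})-\psi(v_i)-\psi'(v_i)(v_{*i}-v_i)\big]a_ia_i^\top.$$
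Since $\mathcal K=\lambda_*I+O(d)$,
$$R_x(y)\ge c\sum_i(v_i-v_{*i})^2\langle a_i,z\rangle^2-Cd^3|z|^2.$$
Any $k$ columns of $X$ are independent. A nonzero vector of $\ker X$ therefore has more than $k$ nonzero entries, while $\langle a_i,z\rangle=0$ for fewer than $k$ indices if $z\ne0$. By compactness the sum is at least $cd^2|z|^2$. This proves Assumption 3.2.

*Damping and splitting.* Both conditions are open, so it suffices to check them at the initial data, where $H=UU^\top$. Put $b(y)=(\omega_iy_i^2)_i$ and $\chi=\frac{L-2}{L-1}$. Then
$$f(\theta_*+y)-\tau=U^\top\Big(y+\tfrac12b(y)+\tfrac\chi6(\omega_i^2y_i^3)_i\Big)+O(|y|^4).$$
For $y=Uz$, let $b^\parallel,b^\perp$ be the tangent and normal parts of $b$. The expansion gives
$$g=b^\parallel+\tfrac32b^\perp,\qquad \tfrac1{24}D^4\ell[y^{\otimes4}]=\tfrac18|b^\perp|^2+\tfrac\chi6|b|^2,$$
and hence
$$P=4|b^\perp|^2-\tfrac{2\chi}3|b|^2-3|b^\parallel|^2.$$
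At $U=U_0$ the vector $b=U_0z^{\odot2}$ is normal, so $P>0$. This persists for $U$ close to $U_0$. Finally, (8) with $Z=zz^\top$ shows that $b^\parallel\neq0$ whenever $z\ne0$. ∎

**Proposition A.2.** For $L\ge3$, the problem $f(z)=z_1\cdots z_L$, $\tau=1$ on $\mathbb C^L$ is unsplit and satisfies Assumptions 3.1–3.3, with $k=2$ and $F=\{z\in M:|z_1|=\dots=|z_L|=1\}$.

*Proof.* The derivative of $f$ is complex linear. Writing $|z_l|=e^{s_l}$ with $\sum s_l=0$, we get $A=(\sum e^{-2s_l}-L)I\asymp d^2I$. This proves everything except Assumption 3.3.

By phase symmetry, it suffices to check that assumption at $\mathbf1$, where $E=\mathbb C\mathbf1$. For $y=e^{i\phi}\mathbf1$, expansion of the product gives $g=\binom L2(e^{2i\phi}+2)\mathbf1$ and $\frac1{24}D^4\ell[y^{\otimes 4}]=\frac12\binom L2^2+L\binom L3\cos2\phi$. Hence
$$Q=2\binom L2^2(1+\cos2\phi)-L\binom L3\cos2\phi.$$
This is affine in $\cos2\phi$ and positive at $\cos2\phi=\pm1$. ∎

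## B The normal form of gradient descent

*Proof of Theorem 4.1.* All remainders below are uniform, because $F$ is compact. Write $B=I-\eta H(x)$.

**Step 1: coordinates.** Write $\theta=x+n$ with $x$ the nearest point of $M$, and $n=y+w\in E_x\oplus S_x$. Then
$$G(\theta)=x+Bn-\eta g(n)+O(|n|^3).$$
The nearest-point projection sends $x+Bn$ to $x$, with derivative $\Pi_T+O(|n|)$ there. Hence $x'-x=O(|n|^2)$, and up to errors $O(|n|^3)$,
$$x'=x-\eta g^\parallel(n),\qquad y'=By-\eta g^E(n),\qquad w'=Bw-\eta g^S(n).\tag{9}$$

Let $h:E_x\to S_x$ be the homogeneous quadratic map solving
$$h(By)-Bh(y)=-\eta g^S(y).$$
For $x\in F$ and $\alpha=0$, the left side is $\eta Hh(y)$, so the unique solution is $h=-H^+g^S$. A unique smooth solution therefore exists for nearby $(x,\eta)$. Setting $u=w-h(y)$ in (9) gives (2).

**Step 2: terms of degree at most three.** Let $W_0=\rho(x)+\langle y,(\eta H)^+y\rangle$, and expand $W_0'-W_0$ in $(y,u)$ at fixed $(x,\eta)$. On $E_x$ we have $B^2-I=\eta H(\alpha I+\eta A)$. By (9), the expansion starts with the quadratic term
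$$-\eta D^3\ell[\xi,y+u,y+u]+\langle y,(\alpha I+\eta A)y\rangle=\alpha|y|^2-\eta R_x(y)+O(d|y||u|+|u|^2).$$

Let $\Gamma(y)$ be the cubic term that does not involve $u$. Solve $\tilde\Gamma(By)-\tilde\Gamma(y)=-\Gamma(y)$ for a cubic form $\tilde\Gamma$ on $E_x$. This is possible because the operator on the left is close to $-2I$. Put $W=W_0+\tilde\Gamma(y)$. Since $\tilde\Gamma_{x'}(y')=\tilde\Gamma_x(By)+O(|n|^4)$, we obtain
$$W'-W=\alpha|y|^2-\eta R_x(y)+\mathcal Q_{x,\eta}(y)+O\big(|y|^5+(d+|y|)|y||u|+|u|^2\big)\tag{10}$$
for a smooth family of quartic forms $\mathcal Q$. It remains to show that $\mathcal Q=-\eta P$ when $x\in F$ and $\alpha=0$.

**Step 3: the quartic term.** Translate such an $x$ to the origin and start from $\theta_0=y+h(y)$. Write $g=g_0(y)$ and $O_j=O(|y|^j)$. By (2), $x_1=O_2$, $y_1=-y+O_2$ and $u_1=O_3$. Two applications of (10) give
$$W(\theta_2)-W(\theta_0)=2\mathcal Q(y)+O_5.\tag{11}$$

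We now compute the left side directly. The gradient has the expansion $\nabla\ell(\theta)=H\theta+g_0(\theta)+\frac16\nabla^4\ell[\theta^{\otimes3}]+O(|\theta|^4)$. Therefore
$$\theta_1=-y+h_1+O_3,\qquad \theta_2=y+h-2\eta g^\parallel+O_3,$$
where $h_1=h-\eta(g^\parallel+g^E)$. Note that $h+h_1=-2H^+g-\eta g^\parallel$. Since $B=-I$ on $E_0$, subtracting the $E_0$-components of the two updates gives
$$\begin{aligned}\Pi_E(\theta_2-\theta_0)&=\eta\,\Pi_E\Big(\nabla^3\ell[y,h+h_1]+\tfrac13\nabla^4\ell[y^{\otimes3}]\Big)+O_4\\&=-2\eta\nabla Q(y)-\eta^2\,\Pi_E\nabla^3\ell[y,g^\parallel]+O_4.\end{aligned}\tag{12}$$
In particular, $\langle y,\theta_2-\theta_0\rangle=-8\eta Q-2\eta^2|g^\parallel|^2+O_5$.

The coordinates of $\theta_2$ are $x_2=-2\eta g^\parallel+O_3$, $y_2=y+O_3$ and $w_2=h+O_3$. The part of $x_2$ normal to $T_0M$ is $O_4$, and the part of $n_2$ in $T_0M$ is $O_3$. Consequently
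$$|y_2|^2=|n_2|^2-|w_2|^2=|y|^2+2\langle y,\theta_2-\theta_0\rangle+O_5.$$
By (1), $\rho(x_2)=4\eta^2|g^\parallel|^2+O_5$. On $E$ we have $(\eta H)^{-1}=\frac12I-\frac\eta4A+O(\|A\|^2)$, and
$$\langle y_2,A(x_2)y_2\rangle=2\langle g^\parallel,x_2\rangle+O_5=-4\eta|g^\parallel|^2+O_5.$$
Finally, $\tilde\Gamma$ changes by $O_5$ over the two steps. Adding these contributions,
$$W(\theta_2)-W(\theta_0)=-8\eta Q+(-2+4+1)\eta^2|g^\parallel|^2+O_5=-2\eta P+O_5.$$
Comparison with (11) proves (3). ∎

*Proof of Proposition 4.2.* The map $B$ is a uniform contraction on $S_x$, so (2) gives (4). It follows that $|u'|^2\le\sigma^2|u|^2+C|y|^6$.

By Young's inequality, the term $(d+|y|)|y||u|$ in (3) is at most $\epsilon W|y|^2+C_\epsilon|u|^2$ for any $\epsilon>0$. Hence, on a small neighbourhood,
$$-CW|y|^2-C|u|^2\le W'-W-\alpha|y|^2\le-cW|y|^2+C|u|^2.$$
Only the upper bound uses Assumptions 3.2 and 3.3. Choose $K$ with $K(1-\sigma^2)\ge C+2$. Then shrink the neighbourhood so that terms $O(K|y|^6)$ are absorbed by $\frac c2W|y|^2$, and terms $O(K|u|^2|y|^2)$ by $|u|^2$. This gives (5) and (6). ∎

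We will also use quadratic growth of the sharpness.

**Lemma B.1.** Under Assumptions 3.1 and 3.2, $\lambda(x)\ge\lambda_*+cd(x)^2$ near $F$.

*Proof.* Let $x(s)$, $s\in[-1,0]$, be the integral curve of $\xi$ ending at $x$. Along it, $d(x(s))\asymp d(x)$. The function $\lambda(x(s))$ is Lipschitz. Wherever it is differentiable, its derivative is $D^3\ell[\xi,y,y]$ for a unit top eigenvector $y$. This equals $R(y)+\lambda-\lambda_*$, which is at least $\mu d(x(s))^2$. Integrate and use $\lambda(x(-1))\ge\lambda_*$. ∎

## C Volume estimates and exceptional sets

When $k>1$, the oscillation may lie in a direction that is temporarily stable, so $|y|$ need not grow near an unstable minimum. We control this by tracking volumes. The argument does not require $G$ to be invertible.

Let $\mathcal C=\{x+y:x\in M,\ y\in E_x\}$, restricted to a small neighbourhood of $F$. It is a submanifold of finite volume. Put $\Psi(\theta)=x+y$.

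**Lemma C.1.** If $N$ and $\alpha_0$ are small enough, the following hold for each $|\alpha|\le\alpha_0$.

1. Fix Borel sets $\Omega_t\subset\mathcal C$ of positive volume. For almost every $\theta_0\in N$, every sufficiently large $t$ with $\Psi(\theta_t)\in\Omega_t$ satisfies
$$\sum_{s<t}\log\det\big((1+\alpha)I+\eta A(x_s)\big)\le\log\operatorname{vol}\Omega_t+2\log t+C+C\sum_{s<t}\ell(\theta_s).\tag{13}$$
2. Almost no orbit starting in $N$ converges to a point of $M$ with $\eta\lambda>2$.
3. Almost no orbit starting in $N$ satisfies $r_t=O(\sigma^t)$.

*Proof.* Fix a small $\delta>0$, and then $\varepsilon\ll\delta$. By (5), we may assume that $|\alpha|\le\varepsilon$ and that all orbits from $N$ stay within $\varepsilon$ of $F$.

*Cones.* Call a vector $v$ *horizontal* at $\theta$ if $|\Pi_Sv|\le|v-\Pi_Sv|$, with the projection taken at $x$. On $F$, the matrix $I-2H/\lambda_*$ is an isometry of $TM\oplus E$ and a strict contraction of $S$. By continuity, $DG$ maps nonzero horizontal vectors to nonzero horizontal vectors. By the mean value theorem, $G$ does the same to differences of orbit points at distance at most $\delta$.

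Cover $N$ by finitely many balls of diameter $\delta$ centred on $F$. Slice each by affine spaces parallel to $TM\oplus E$ at its centre. By Fubini's theorem, it suffices to work on the part $\Sigma$ of one slice that lies in $N$. All differences of points of $\Sigma$ are horizontal.

*Injectivity.* We claim that $\Psi\circ G^t$ is injective on $\Sigma$. Call a pair of points *vertical* if their difference $\Delta$ has length at most $\delta$ and is either zero or not horizontal. For two orbit points, $|\Pi_S\Delta|\le C(\varepsilon+|\Delta|^2)$. A vertical pair therefore has $|\Delta|\le C\varepsilon$.

One step of GD moves a point by $O(\varepsilon)$. If two orbits form a vertical pair at time $s$, they are thus within $\delta$ at time $s-1$, and cone invariance shows that they were vertical then too. Equality of $\Psi$ at time $t$ makes the pair vertical. It is then vertical at time $0$, which forces the initial points to coincide.

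*The Jacobian.* The plane $DG^t(T\Sigma)$ is the graph of a linear map $Z_t:T_{x_t}M\oplus E_{x_t}\to S_{x_t}$ with $\|Z_t\|\le1$. Put $\zeta=(n,Z)$, where $n=\theta-x$. The update of $(x,\zeta)$ is smooth. At $n=0$ it sends $Z$ to $B|_S\,Z\,(B|_{TM\oplus E})^{-1}$, which is a uniform contraction. Hence $\|Z'\|\le(1-c)\|Z\|+C|n|$, and
$$\sum_{s<t}|\zeta_s|^2\le C+C\sum_{s<t}\ell(\theta_s).$$

Moreover, $x'=x+O(|\zeta|^2)$ and $\zeta'=\mathcal B_x\zeta+O(|\zeta|^2)$ for a block triangular linear map $\mathcal B_x$. Its diagonal blocks are $B|_{E\oplus S}$ and the contraction just described. Thus $\mathcal B_x-I$ is invertible.

The logarithm of the one-step Jacobian of $G$ on the plane has the expansion
$$\log\big|\det B|_{E_x}\big|+a_x(\zeta)+O(|\zeta|^2),$$
with $a_x$ linear. Setting $b_x=a_x\circ(\mathcal B_x-I)^{-1}$ gives $a_x(\zeta)=b_{x'}(\zeta')-b_x(\zeta)+O(|\zeta|^2)$, so the linear terms telescope. The Jacobian of $\Psi$ on horizontal planes is $\asymp1$. The Jacobian $J_t$ of $\Psi\circ G^t|_\Sigma$ therefore satisfies
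$$\log J_t=\sum_{s<t}\log\det\big((1+\alpha)I+\eta A(x_s)\big)+O\Big(1+\sum_{s<t}\ell(\theta_s)\Big),$$
with a uniform constant.

*Part 1.* By injectivity and change of variables, the integral of $J_t$ over $\{\Psi(\theta_t)\in\Omega_t\}$ is at most $\operatorname{vol}\Omega_t$. The subset on which $J_t>t^2\operatorname{vol}\Omega_t$ thus has measure at most $t^{-2}$. The Borel–Cantelli lemma gives (13).

*Part 2.* Suppose $\eta\lambda(\bar x)>2$, and let $\Pi^+$ project onto the eigenvectors of $H(\bar x)$ with eigenvalue above $2/\eta$. The matrix $DG(\bar x)$ strictly expands the range of $\Pi^+$ and has norm at most one on its kernel. In a small ball $\mathcal O$ about $\bar x$, the inequality $|\Pi^+\Delta|>|\Delta|/4$ for a difference of orbits is therefore preserved, and it forces geometric growth. Two orbits that remain in $\mathcal O$ must have $|\Pi^+\Delta|\le|\Delta|/4$.

Suppose that the points of $\Sigma$ whose orbits stay in $\mathcal O$ from time $t$ onward have positive measure. Passing to limits of secants at a density point gives $|\Pi^+v|\le|v|/4$ for every $v\in DG^t(T\Sigma)$. But this plane is a graph of slope at most one over $TM\oplus E$. For small $\mathcal O$, it contains a nonzero vector with $|\Pi^+v|\ge|v|/2$, a contradiction. Countably many balls $\mathcal O$ and times $t$ cover all the orbits in question.

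*Part 3.* Apply part 1 with $\Omega_t=\{z\in\mathcal C:\operatorname{dist}(z,F)\le t\sigma^t\}$. If $r_t=O(\sigma^t)$, then (13) gives $-C\varepsilon t\le t\log\sigma+O(\log t)$. This is false for small $\varepsilon$. ∎

## D Convergence theorems

Two consequences of (2) and (4) will be used repeatedly.

- **(F1)** If $\sum|y_t|^2<\infty$, then $\sum|u_t|^2<\infty$ and $\sum|x_{t+1}-x_t|<\infty$. The orbit then converges to a point of $M$.
- **(F2)** If $V^-_t\le0$ for all large $t$, then $d(x_t)+|y_t|\le C|u_t|$. Hence $|u_{t+1}|\le\sigma|u_t|$ and $r_t=O(\sigma^t)$.

### D.1 Subcritical regime

*Proof of Theorem 5.1.* By (5), the quantity $V+|\alpha|/c_0$ is multiplied at each step by at most $1-c_0|y|^2$. It never falls below $|\alpha|/c_0$. Therefore
$$\sum_t|y_t|^2\le c_0^{-1}\log(1+c_0V_0/|\alpha|).$$
Also $\sum|u_t|^2\le V_0$, again by (5). These estimates give the loss bound, and (F1) gives convergence. By Lemma C.1(2), almost every limit has $\lambda(\theta_\infty)\le2/\eta$. Lemma B.1 then gives $d(\theta_\infty)\le C|\alpha|^{1/2}$.

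If $\lambda(\theta_\infty)<2/\eta$, then $n'=Bn+O(|n|^2)$ eventually contracts $n$ by a fixed factor. Since $x'-x=O(|n|^2)$, convergence is linear.

If $\lambda(\theta_\infty)=2/\eta$, apply (4) and (6) afresh with $\{\theta_\infty\}$ in place of $F$, so that the new value of $\alpha$ is zero. If the new $V^-$ were positive at a late time, then (6) and $\sum\ell(\theta_t)<\infty$ would keep it bounded away from zero. This contradicts $\theta_t\to\theta_\infty$. Hence (F2) applies, and convergence is again linear.

It remains to exclude limits in $F$. Put $a=1-|\alpha|$, which we may assume exceeds $\sigma$, and $b=a^{(k+1)/(k+2)}>a$. If $\theta_\infty\in F$, then $|n_{t+1}|\le(a+o(1))|n_t|$ and $d(x_t)\le C\sum_{s\ge t}|n_s|^2$. For large $t$, the point $\Psi(\theta_t)$ thus lies in
$$\Omega_t=\{|y|\le b^t,\ d\le b^{2t}\},\qquad\operatorname{vol}\Omega_t\le Cb^{(k+2)t}=Ca^{(k+1)t}.$$
Inequality (13) would give $kt\log a\le(k+1)t\log a+o(t)$, which is false. Such orbits therefore form a null set, and Lemma B.1 completes the proof. ∎

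### D.2 Critical regime

The following lemma also serves the supercritical case.

**Lemma D.1.** Let $\alpha\ge0$. For almost every $\theta_0\in N$, one has $V_t^->0$ for large $t$, and $\sum|y_t|^2=\infty$. If the problem is unsplit, there is also a function $V^\perp\le2|y|^2$ which, along almost every orbit, is eventually positive and satisfies
$$(V^\perp)'\ge V^\perp\big(1+\alpha+cV-CV^\perp\big).\tag{14}$$

*Proof.* By (F2) and Lemma C.1(3), almost every orbit has $V^->0$ at some time. By (6), it stays positive. If $\sum|y_t|^2$ were finite, $V^-$ would stay bounded away from zero, and by (F1) the orbit would converge to a point of $M\setminus F$. Lemmas B.1 and C.1(2) exclude this almost everywhere.

Now suppose the problem is unsplit, so that $A\succeq cd^2I$. The quadratic part of $|y'|^2-|y|^2$ is
$$\langle y,(B^2-I)y\rangle\ge(2\alpha+cd^2)|y|^2.$$
Remove the pure cubic term with a cubic form $\hat\Gamma$, as in Step 2 of Appendix B. The remaining terms are $O(|y|^4+|u|^2)$. For large $K_1$, the function $V^\perp=|y|^2+\hat\Gamma(y)-K_1|u|^2$ therefore satisfies
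$$(V^\perp)'-V^\perp\ge(2\alpha+cV)|y|^2-C|y|^4+|u|^2.$$
When $V^\perp>0$, we have $V^\perp/2\le|y|^2\le2(V^\perp+K_1|u|^2)$. This gives (14), and in particular positivity persists.

If instead $V^\perp\le0$ for all time, then $|y|\le C|u|$, and the orbit converges to a point of $M$ at rate $O(\sigma^t)$. Such orbits are null by Lemma C.1(3) if the limit is in $F$, and by Lemma C.1(2) otherwise. ∎

*Proof of Theorem 5.2.* Take an orbit as in Lemma D.1. By (5), $V_t$ decreases to zero.

Let $\pi_F$ be the nearest-point projection onto $F$. Equations (1) and (2) give
$$|\pi_F(x')-\pi_F(x)|\le C\big(V^{1/2}|y|^2+|u|\big).$$
By (5), $V^{1/2}|y|^2\le C\big(V^{1/2}-(V')^{1/2}\big)$. Together with (4), this also gives $\sum_{s\ge t}|u_s|\le CV_t^{1/2}$. The total motion of $\pi_F(x_s)$ after time $t$ is thus at most $CV_t^{1/2}$. Hence the orbit converges to a point of $F$, and $e_t^2\asymp V_t$.

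*Part 1.* We have $V^-_{t+1}\ge(1-o(1))V_t^-$, while (4) gives
$$|u_{t+1}|^2\le\sigma^2|u_t|^2+o(1)\big(V^-_t+K|u_t|^2\big).$$
It follows that $|u_t|^2/V_t^-\to0$, so $V_t^-/V_t\to1$. For large $t$, inequality (6) now gives $V^-_{t+1}\ge V_t^--C(V_t^-)^2$. Taking reciprocals yields $V_t\ge c/t$.

Taking logarithms in (5) and (6) gives $\log(1/V_t)=\Theta(\sum_{s<t}|y_s|^2)$. Since $\sum|u_s|^2<\infty$, this proves part 1.

*Part 2.* Apply (13) with $\Omega_t=\mathcal C$. Expansiveness and part 1 give $\sum_{s<t}d(x_s)^2=O(\log t)$. Hence $\sum_{s<t}V_s=O(\log t)$, and part 1 supplies the matching lower bound. Since $V$ decreases, $tV_t=O(\log t)$.

*Part 3.* By (14) and $V'\le V$, the ratio $V^\perp/V$ does not decrease while it is below a fixed positive constant. It can never fall by more than half in one step. It is therefore eventually bounded away from zero, and $|y_t|^2=\Theta(V_t)$. Now (5) gives $V_{t+1}\le V_t-\Omega(V_t^2)$, so $V_t=O(1/t)$. Part 1 gives the reverse bound. ∎

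*Proof of Theorem 5.3.* Here $M$ is the $x$-axis, $A=\operatorname{diag}(x+\kappa x^2,-x+\kappa x^2)$, and there is no variable $u$. With $\rho=x^2$ we have $R=\kappa x^2|y|^2$. At the origin,
$$g^\parallel=\tfrac12(y_+^2-y_-^2),\qquad Q=\tfrac\nu4(y_+^4+y_-^4),\qquad P=\tfrac\kappa2(y_+^4+y_-^4)+\tfrac34y_+^2y_-^2.$$
So the assumptions hold. Since $\det(I+A)=1+(2\kappa-1)x^2+\kappa^2x^4$, the problem is expansive exactly when $\kappa>1/2$. Part 1 follows from Theorem 5.2.

Let $\kappa<1/2$. The iteration is
$$x'=x-\tfrac12(y_+^2-y_-^2)-\kappa x|y|^2,\qquad y_\pm'=-(1\pm x+\kappa x^2-\nu y_\pm^2)y_\pm.$$
After discarding a null set, we have $y_+y_-\ne0$, $W_t\to0$ and $\sum W_t=\infty$, by Theorem 5.2. Define
$$\Lambda=\log\frac W{|y_+y_-|},\qquad\varphi=\log\Big|\frac{y_+}{y_-}\Big|.$$
For small $\theta_0$ in the stated cone, $\Lambda_0\ge1$.

Note that $R+P=\kappa(x^2+\frac12|y|^2)|y|^2+2(\nu-\kappa)y_+^2y_-^2$ and $\nu>\kappa$. From (3) and the iteration we obtain
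$$\log W'-\log W=-\big(\kappa+\vartheta+O(W^{1/2})\big)|y|^2,\qquad0\le\vartheta\le(\nu-\kappa)e^{-\Lambda},\tag{15}$$
$$\Lambda'-\Lambda=(1-2\kappa)x^2+(\nu-\kappa-\vartheta)|y|^2+O(W^{3/2}).\tag{16}$$
By induction, $\Lambda\ge1$ and $\Lambda'-\Lambda\asymp W$ at all times. Hence $\Lambda_t\to\infty$.

To compare the growth of $\Lambda$ with the decay of $W$, we sum the increments of $x\varphi/\Lambda$. Put $m=\max y_\pm^2\le3W$. Then $|\varphi|=\Lambda+\log(m/W)$, so $\varphi/\Lambda$ is bounded. Using $\varphi'-\varphi=2x+O(W)$ and $x^2=W+O(|y|^2)$, we find
$$x'\Big(\frac{\varphi'}{\Lambda'}-\frac\varphi\Lambda\Big)=\frac{2W}\Lambda+o\Big(|y|^2+\frac W\Lambda\Big).$$
Next, $\varphi$ has the sign of $y_+^2-y_-^2$, and
$$|y_+^2-y_-^2|=|y|^2+O(We^{-\Lambda}),\qquad\frac{m\,|\log(m/W)|}\Lambda\le\frac{C\sqrt{mW}}\Lambda\le\frac C{\sqrt\Lambda}\Big(|y|^2+\frac W\Lambda\Big).$$
Therefore
$$(x'-x)\frac\varphi\Lambda=-\frac12|y|^2+o\Big(|y|^2+\frac W\Lambda\Big).$$

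These two expressions add up to the increment of the bounded quantity $x\varphi/\Lambda$. Since $\mathcal S_t:=\sum_{s<t}|y_s|^2\to\infty$, summation gives
$$\sum_{s<t}W_s/\Lambda_s=\big(\tfrac14+o(1)\big)\mathcal S_t.$$
Equations (15) and (16) now yield
$$\log(1/W_t)=(\kappa+o(1))\mathcal S_t,\qquad\log\Lambda_t=\Big(\frac{1-2\kappa}4+o(1)\Big)\mathcal S_t.$$

Thus $W=\Lambda^{-a+o(1)}$ with $a=4\kappa/(1-2\kappa)$. Since $\Lambda'-\Lambda\asymp W$, for each small $\epsilon>0$ the increments of $\Lambda^{1+a+\epsilon}$ tend to infinity and those of $\Lambda^{1+a-\epsilon}$ tend to zero. Hence $\Lambda_t=t^{1/(1+a)+o(1)}$, and
$$|\theta_t|^2\asymp W_t=t^{-\frac a{1+a}+o(1)}=t^{-\frac{4\kappa}{1+2\kappa}+o(1)}.\qquad∎$$

### D.3 Supercritical regime

*Proof of Theorem 5.4.*

*Part 1.* By (5) and (6), the positive parts of $V-\alpha/c_0$ and $\alpha/C_0-V^-$ are multiplied at each step by at most $1-c|y|^2$. By Lemma D.1, both tend to zero for almost every orbit. Since $V^-\le V\asymp r^2$, the claim follows.

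*Part 2.* The upper bound follows from part 1. The function $s\mapsto\log\det(I+sA)$ is concave and is nonnegative at $0$ and $2/\lambda_*$. Since $\eta/(1+\alpha)\le2/\lambda_*$, each summand on the left of (13) is at least $k\log(1+\alpha)$. Taking $\Omega_t=\mathcal C$ gives the lower bound.

*Part 3.* Coordinatise $M$ by projection onto its tangent space at the flat minimum, and choose smooth orthonormal frames for $E$ and $S$. Let $\eta_*=2/\lambda_*$, and let $A_2(x)\succeq c|x|^2I$ be the quadratic Taylor term of $A$.

Give $x$ and $y$ weight one, and $\alpha$ weight two. For $u=O(|y|^3)$, and up to terms of weight four, (9) reads
$$x'=x-\tfrac{\eta_*}2\nabla_x\langle y,A_2(x)y\rangle+p_1(y),\qquad y'=-\big((1+\alpha)I+\eta_*A_2(x)\big)y+b_x(y)+p_2(y).$$
Here $p_1,p_2$ are homogeneous cubics, and $b_x$ is quadratic in $y$ and affine in $x$. Over two steps, the $p_1$ terms cancel, and the $b_x$ terms cancel up to a cubic in $y$ alone. By (12), the total pure cubic term in $y''$ is $-2\eta_*\nabla Q(y)$.

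A general $u$ changes $x'$ and $y'$ by $O(|y||u|+|u|^2)$. Rescale by $(x,y)=\alpha^{1/2}Z$, $Z=(X,Y)$, and $u=\alpha^{5/4}U$. By Taylor's theorem, $G^2$ becomes
$$Z''=Z+\alpha\big(v(Z)+o(1)\big),\qquad U''=(I-\eta_*H)^2U+o(1),\tag{17}$$
where the errors tend to zero in $C^1$ on compact sets as $\alpha\to0$. The vector field is
$$v(X,Y)=\big(-\eta_*\nabla_X\langle Y,A_2(X)Y\rangle,\ \ 2\eta_*A_2(X)Y+\nabla\Phi(Y)\big),\qquad\Phi(Y)=|Y|^2-2\eta_*Q(Y).$$

Inequality (14) gives $\liminf V^\perp_t\ge c\alpha$. By part 1 and (4), almost every orbit therefore eventually stays in a compact set of rescaled variables, independent of $\alpha$, on which $|Y|\ge c$. There, Euler's identity gives $|X''|^2\le(1-c\alpha)|X|^2+o(\alpha)$. Eventually, then, $X=o(1)$, $U=o(1)$ and
$$Y''=Y+\alpha\big(\nabla\Phi(Y)+o(1)\big).$$

By the hypothesis on $Q$, the nonzero critical points of $\Phi$ are nondegenerate and finite in number. Surround them by disjoint balls of small radius $\delta$, and by inner balls of radius $\delta_1\ll\delta$. Take $\alpha$ small in terms of these radii.

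Outside the inner balls, each double step raises $\Phi$ by at least $\frac12|\nabla\Phi||Y''-Y|$, which is at least a positive multiple of $\alpha$. So the orbit visits the inner balls infinitely often. An excursion from an inner ball that leaves the surrounding $\delta$-ball raises $\Phi$ by an amount bounded below in terms of $\delta$ alone. For small $\delta_1$, it must end at a critical point with a strictly larger value. There are only finitely many such excursions. The even iterates thus eventually stay within $2\delta$ of a single point $Z_*=(0,Y_*)$.

The matrix $Dv(Z_*)$ is block diagonal, symmetric and invertible. Split the difference of consecutive even iterates into $\Delta^+$, $\Delta^-$ and $\Delta^U$, according to the positive and negative eigenspaces of $Dv(Z_*)$ and the variable $U$. Let $\|\Delta\|$ be the largest of their three norms. For small $\delta$ and $\alpha$, equation (17) gives
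$$\max\{|\Delta^-_{j+1}|,|\Delta^U_{j+1}|\}\le(1-c\alpha)\|\Delta_j\|,\qquad|\Delta^+_{j+1}|\ge(1+2c\alpha)|\Delta_j^+|-c\alpha\|\Delta_j\|.$$
If $|\Delta_j^+|=\|\Delta_j\|>0$ at some time, this equality persists and the differences grow without bound, which is impossible. Hence $\|\Delta_{j+1}\|\le(1-c\alpha)\|\Delta_j\|$ for all large $j$.

The even iterates therefore converge at the claimed rate to a fixed point of $G^2$ with $|y|\asymp\sqrt\alpha$. By (2), its period is exactly two and its amplitude is $\asymp\sqrt\alpha$.

*Part 4.* Consider an orbit of period $T$ through $N\setminus M$. By (4), $y$ does not vanish identically on it. Then $\sum|y_t|^2=\infty$, so (5) and periodicity give $V\le\alpha/c_0$ throughout. Index the orbit so that $|y_0|$ is maximal. By (2) and (4),
$$|u_t|\le C|y_0|^3,\qquad|y_{t+1}+y_t|\le C\sqrt\alpha\,|y_0|,\qquad|x_{t+1}-x_t|\le C\alpha.$$
Since $g^\parallel$ is even in $y$, it follows that
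$$\big|x_{t+1}-x_t+\eta g^\parallel_{x_0}(y_0)\big|\le C(t+1)\sqrt\alpha\,|y_0|^2.$$
Summing over one period gives $T|g^\parallel_{x_0}(y_0)|\le CT^2\sqrt\alpha\,|y_0|^2$. Full splitting and compactness give $|g^\parallel_{x_0}(y_0)|\ge c|y_0|^2$. Hence $T\ge c\alpha^{-1/2}$. ∎
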